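# Limits of Structured Methods for Online Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FOLKLORE algorithm of Agarwal, Kale and Zimmert attains logarithmic regret in $K$-class logistic regression. It uses two ingredients that its binary predecessor does without: a matrix coupling every pair of classes, and a linear correction to a regularizer made of virtual labels. We show that neither can be dropped. Suppose the covariance matrix behind the predictions is restricted to a closed cone, and comparators have norm $\Theta(\log T)$. Then the minimax regret is polylogarithmic if the cone contains every rank-one covariance, and $\tilde\Theta(\sqrt T)$ otherwise. In particular, fast rates need exactly $(K-1)^2$ Kronecker terms. For $K\ge3$ we also show that virtual labels with arbitrary quadratic surrogates have minimax regret $\tilde\Theta(\sqrt T)$, and that arbitrary mixtures with independent class weights have minimax regret $\tilde\Theta(T^{1/3})$. The lower bounds use i.i.d. data and hold for every rule for choosing the parameters.

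## 1 Introduction

In online logistic regression, a learner sees a feature vector in $\mathbb R^d$, assigns probabilities to $K$ classes, and pays the log-loss of the true class. Its regret after $T$ rounds is measured against linear predictors of norm at most $B$. Hazan et al. (2014) proved that a proper learner, which fixes a linear predictor before seeing the features, suffers regret $\Omega(\sqrt T)$ already when $B$ is of order $\log T$.

Bayesian mixtures avoid this barrier (Kakade and Ng, 2005; Foster et al., 2018); see Di Gennaro et al. (2026) for recent work on their cost. For two classes, AIOLI (Jézéquel et al., 2020) avoids it with about $d^2$ operations per round. It minimizes a quadratic surrogate plus the losses of both possible, or *virtual*, labels of the current example.

Agarwal et al. (2021) handled $K$ classes with FOLKLORE. It maintains a dense $Kd\times Kd$ matrix, takes about $d^2K^3$ operations per round, and adds a linear term to the virtual labels. The Gaussian forecaster of Jézéquel et al. (2021) maintains a matrix of the same size. One would like to use a single block per class instead, or the Kronecker approximations common in deep learning (Martens and Grosse, 2015; Ritter et al., 2018). One may also ask whether the linear term is needed. Appendix F of Agarwal et al. shows that AIOLI's proof technique fails for three classes, but it gives no regret lower bound.

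This paper determines the price of these simplifications.

| Predictors | $K=2$ | $K\ge3$ |
|---|---|---|
| Linear (proper) | $\sqrt T$ | $\sqrt T$ |
| FOLKLORE rule or Gaussian mixture, with per-class or Kronecker covariance | polylog $T$ | $\sqrt T$ (Theorem 1) |
| Virtual labels, any quadratic surrogate | polylog $T$ | $\sqrt T$ (Theorem 2) |
| Any mixture with independent class weights | polylog $T$ | $T^{1/3}$ (Theorem 3) |
| Unrestricted | polylog $T$ | polylog $T$ |

*Table 1: Minimax regret up to logarithmic factors, for $B=\Theta(\log T)$ and fixed $K$ and $d\ge2(K-1)$. Unmarked entries follow from the work cited above.*

The obstruction is geometric. We construct data that determine every direction of the weight matrix except one, a matrix $V$ of rank $K-1$. Hedging in a determined direction is penalized, while fast rates require hedging along $V$. With two classes, $V$ is the product of a class vector and a feature vector. With three or more it is not, and factorized predictors cannot isolate it.

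The closest lower bounds concern predictions inside the model (Hazan et al., 2014; Grünwald and Kotłowski, 2010; Marsden et al., 2021). From Hazan et al. we borrow the idea of fixing part of the parameter with frequent examples and hiding a sign in rare ones. Upper bounds of order $\sqrt T$ are known for online mean-field inference (Chérief-Abdellatif et al., 2019). We know of no earlier polynomial lower bound for the improper families in Table 1.

## 2 Problem setting and notation

Let $\sigma$ be the softmax, $\ell(z,y)=-\ln\sigma_y(z)$, and $\operatorname{sig}(t)=1/(1+e^{-t})$. Examples satisfy $\|x\|_2\le1$ and $y\in[K]$. The comparator class $\mathcal W$ consists of the $K\times d$ matrices whose rows have norm at most $B$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Z=\mathbf 1^\perp\subset\mathbb R^K$. Predictions depend only on $\Pi W$, so we work in $\mathcal M=\mathcal Z\otimes\mathbb R^d$ with the Frobenius norm.

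A *covariance* is a positive semidefinite operator $\Sigma$ on $\mathcal M$. A $Kd\times Kd$ matrix is identified with its compression to $\mathcal M$. For $V\in\mathcal M$, let $\Sigma_V=\operatorname{vec}(V)\operatorname{vec}(V)^\top$. Let $M_\Sigma(x)$ be the $K\times K$ covariance matrix of $Gx$ for $G\sim\mathcal N(0,\Sigma)$. It is linear in $\Sigma$, quadratic in $x$, and annihilates $\mathbf 1$.

**Online prediction from a family.** Before round $t$ the learner picks a predictor $f_t:\mathbb R^d\to\mathbb R^K$ from a family $\mathcal F$. It may use the whole history, randomness and unlimited computation. It then suffers $\ell(f_t(x_t),y_t)$. We write $\mathrm{Reg}(\mathcal F)$ for the minimax expected regret against $\mathcal W$ over sequences fixed in advance.

Let $\mathcal C$ be a nonempty closed cone of covariances, not necessarily convex. We study four families.

- $\mathrm{Gauss}(\mathcal C)$ consists of the mixtures $\sigma(f(x))=\mathbb E\,\sigma(Wx)$ with $W\sim\mathcal N(\bar W,\Sigma)$ and $\Sigma\in\mathcal C$.

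- $\mathrm{FTRL}(\mathcal C)$ consists of the solutions of
$$f(x)=b(x)-M_\Sigma(x)\,\sigma(f(x)),\tag{2.1}$$
where $\Sigma\in\mathcal C$ and $b:\mathbb R^d\to\mathcal Z$ is any polynomial of degree at most two.

- $\mathrm{Virt}$ consists of the solutions of (2.1) with $\Sigma$ unrestricted and $b(x)=\bar Wx+M_\Sigma(x)\tilde y$, for some probability vector $\tilde y$.

- $\mathrm{Ind}$ consists of the mixtures $\mathbb E\,\sigma(Wx)$ where $W=\sum_m\Delta_m$ is a finite sum of independent random matrices. We require $\operatorname{rank}\Pi(\Delta_m-\Delta_m')\le K-2$ almost surely, where primes denote independent copies. No moments are assumed.

To see where (2.1) comes from, minimize
$$\tfrac12\|W-\bar W\|_A^2+\ln\textstyle\sum_k e^{(Wx)_k}+\langle W,Jx\rangle$$
over $W$, where $A\succ0$ and $J$ is a linear map. The optimality condition for $f(x)=\Pi Wx$ has the form (2.1) with $\Sigma=A^{-1}$.

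FOLKLORE is the case $b(x)=\bar Wx+\frac12\Pi\operatorname{diag}M_\Sigma(x)$. Replacing the last two terms of the objective by $\sum_kc_k\ell(Wx,k)$, with any $c_k\ge0$, gives a predictor in $\mathrm{Virt}$. So $\mathrm{Virt}$ contains the natural extensions of AIOLI, including FOLKLORE without its linear term.

## 3 Main result

Fix $K\ge2$ and $d\ge2(K-1)$. Constants may depend on $K$, $d$ and $\mathcal C$. We take $T$ large and $B=B_0\ln T$, where $B_0$ is a sufficiently large constant. The lower bounds then also hold for every larger $B$.

**Theorem 1.** *Let $\mathcal F$ be $\mathrm{Gauss}(\mathcal C)$ or $\mathrm{FTRL}(\mathcal C)$. If $\Sigma_V\in\mathcal C$ for every $V\in\mathcal M$, then $\mathrm{Reg}(\mathcal F)=O(\ln^2T)$. Otherwise $\mathrm{Reg}(\mathcal F)=\tilde\Theta(\sqrt T)$.*

**Theorem 2.** *If $K\ge3$, then $\mathrm{Reg}(\mathrm{Virt})=\tilde\Theta(\sqrt T)$.*

**Theorem 3.** *If $K\ge3$, then $\mathrm{Reg}(\mathrm{Ind})=\tilde\Theta(T^{1/3})$. The upper bound is attained by mixtures with independent rows.*

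The $\sqrt T$ upper bounds follow from online gradient descent (Zinkevich, 2003), which uses $\Sigma=0$. The other upper bounds are proved in Appendix C.

**Remark.** Theorem 2 does not extend to every fixed symmetric regularizer. Let $\Sigma_{ij}$ be the $d\times d$ blocks of FOLKLORE's positive definite $Kd\times Kd$ covariance, and put
$$\Sigma'_{ij}=\Sigma_{ij}-\tfrac12(\Sigma_{ii}+\Sigma_{jj})+cI.$$
The two quadratic forms agree on $\mathcal M$, so $\Sigma'\succ0$ for large $c$. For probability vectors $p$, we have $M_{\Sigma'}p=M_\Sigma p-\frac12\operatorname{diag}M_\Sigma$ up to a multiple of $\mathbf 1$. Hence $A=(\Sigma')^{-1}$ and $J=0$ reproduce FOLKLORE's predictions.

### 3.1 Analysis

Fix $V\in\mathcal M$ of rank $K-1$. For Theorem 1, choose it with $\Sigma_V\notin\mathcal C$. This is possible because $\mathcal C$ is closed and matrices of rank $K-1$ are dense in $\mathcal M$.

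Choose linear coordinates
$$x=(s,u,v)\in\mathcal Z\times\mathbb R^{d-2(K-1)}\times\mathcal Z\qquad\text{with } Vx=v.$$
A vector of $\mathbb R^K$ written in the first or last slot stands for its projection onto $\mathcal Z$. Define $W_wx=s+wv$, and let $L=\ln T$.

Our contexts have norm $O(L)$. All four families are invariant under rescaling the features. Scaling the contexts into the unit ball therefore turns $W_{\pm1}$ into comparators of norm $O(L)\le B$.

Below, $P$ denotes a quantity between $1$ and $L^{O(1)}$. It does not depend on the predictor, and it may change between occurrences.

Put $a_{ij}=e_i-e_j$ and $X_{ij}=\{x:v_i=v_j\}$. Fix a basis $\mathcal B^\circ$ of $\{x:v=0\}$ and a basis $\mathcal B_{ij}$ of $\{(0,0,v):v_i=v_j\}$. Define
$$N(Y)^2=\sum_{i<j}\ \sum_{x\in\mathcal B^\circ\cup\mathcal B_{ij}}(a_{ij}^\top Yx)^2,\qquad Q(\Sigma)=\sum_{i<j}\ \sum_{x\in\mathcal B^\circ\cup\mathcal B_{ij}}a_{ij}^\top M_\Sigma(x)a_{ij}.$$

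**Lemma 4.** *For $Y\in\mathcal M$, $N(Y)=0$ if and only if $Y\in\mathbb RV$. For a covariance $\Sigma$, $Q(\Sigma)=0$ if and only if $\Sigma$ is a multiple of $\Sigma_V$. Consequently:*

1. *$\operatorname{dist}(Y,\mathbb RV)=O(N(Y))$ for all $Y$.*
2. *$\|Y\|=O(N(Y))$ if $\operatorname{rank}Y\le K-2$.*
3. *$\operatorname{Tr}\Sigma=O(Q(\Sigma))$ for $\Sigma\in\mathcal C$, provided $\Sigma_V\notin\mathcal C$.*

The first statement is the familiar fact that a simplex has only trivial parallel redrawings (see Whiteley, 1996). We use it much as unextendible product bases are used to certify entanglement (Bennett et al., 1999). All the lemmas of this section are proved in Appendix B.

For a distribution on examples, define the *excess* of $f$ as $\mathbb E[\ell(f(x),y)-\ell(W_0x,y)]$. If no predictor in the family beats $W_0$ on average, the learner falls behind a comparator that picks $w$ in hindsight.

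**Lemma 5.** *Let $\gamma$ be a function of the example, with a symmetric law, $\mathbb E\gamma^2=r$ and $|\gamma|\le\sqrt{rT}$. Suppose every $f\in\mathcal F$ has excess at least $-\varepsilon$, and*
$$\mathbb E\max_{w=\pm1}\big[\ell(W_wx,y)-\ell(W_0x,y)+w\gamma\big]\le\varepsilon.\tag{3.1}$$
*Then $\mathrm{Reg}(\mathcal F)\ge\frac12\sqrt{rT}-2\varepsilon T$.*

We also apply this lemma to weighted lists of total weight $\Theta(1)$. Normalizing them changes only constants.

**Mixtures.** The function $\varphi(\xi)=\operatorname{sig}(2\xi)+\operatorname{sig}(-\xi)$ has its maximum $\varphi_*>1$ at the point $\xi_*>0$ with $\cosh\xi_*=(1+\sqrt5)/2$. For $i<j$, let
$$x_{ij}=(3L(e_i+e_j)+\xi_*e_i,\,0,\,0).$$
The *$(i,j)$-tests* are $x_{ij}$ and the contexts $x_{ij}+h$, where $h$ runs over a fixed basis of $\{x:s_i=s_j,\ v_i=v_j\}$. If $K\ge3$, we add the two $(1,2)$-tests $x_{12}\pm(0,0,Le_3)$.

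Each $(i,j)$-test $x$ contributes the example $(2x,i)$ with weight $\operatorname{sig}(2\xi_*)$, and the example $(x,j)$ with weight $\operatorname{sig}(-\xi_*)$. On these examples the losses of $W_{\pm1}$ and $W_0$ differ by $O(1/T)$. Define
$$D(W)=\sum_{\text{tests }x}\big[\varphi_*-\sigma_i(2Wx)-\sigma_j(Wx)\big].$$
For a mixture over $W\in\mathcal M$, put $\delta=\mathbb E\,D(W)$.

**Lemma 6.** *Every mixture has weighted excess at least $\delta-O(1/T)$ on the test examples. Moreover, $D(W)\ge\min\{1,N(W-W_0)^2\}/P$ for all $W$.*

The tests allow a mixture to spread along $V$. A structured mixture cannot use this freedom.

**Lemma 7.** *(a) For a mixture in $\mathrm{Gauss}(\mathcal C)$ with $\Sigma_V\notin\mathcal C$, we have $\min\{1,\operatorname{Tr}\Sigma\}\le P\delta$.*

*(b) For $K\ge3$ and a mixture in $\mathrm{Ind}$, some $w\in[-4,4]$ satisfies $\mathbb E\min\{1,\|W-W_w\|^2\}\le P\delta$.*

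For $\theta\in[1/T,1]$, we add two *rare examples* $(x_\pm,2)$ of weight $r$ each, where
$$x_\pm=\big(3L(e_1+e_2)+\ln(1/\theta)e_1,\ 0,\ \pm e_2\big).$$
For $|w|\le1$ we have $\ell(W_wx_\pm,2)=\ln(1/\theta)\mp w+O(\theta)$. Set $\gamma=\pm1$ on $(x_\pm,2)$ and $\gamma=0$ elsewhere. Then $\mathbb E\gamma^2=\Theta(r)$, and the left side of (3.1) is $O(r\theta+1/T)$.

**Proof of Theorem 3, lower bound.** Take a mixture in $\mathrm{Ind}$ and the $w$ of Lemma 7(b). Let $\rho=\max_\pm|a_{12}^\top(W-W_w)x_\pm|$, so that $\mathbb E\min\{1,\rho^2\}\le P\delta$. Since $\sigma_2(z)\le\min\{1,e^{z_2-z_1}\}$,
$$\sigma_2(Wx_\pm)\le\theta e^{\pm w}\big(1+2\min\{1,\rho\}\big)+\min\{1,\rho^2\}.$$
Take expectations and use $|w|\le4$. The predicted probabilities $p_\pm$ of the rare examples satisfy
$$\ln(p_+p_-/\theta^2)\le P_0(\sqrt\delta+\delta/\theta)$$
for a fixed $1\le P_0\le L^{O(1)}$ that does not depend on $\theta$.

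Put $r=\theta/(2P_0)$. By Lemma 6, the total excess is at least
$$\tfrac12\delta-\tfrac12\theta\sqrt\delta-O(r\theta+1/T)\ \ge\ -O(\theta^2+1/T).$$
Lemma 5 gives regret $\Omega(\sqrt{\theta T/P_0})-O(\theta^2T+1)$. Choose $\theta=c(P_0T)^{-1/3}$ with a small constant $c$. The regret is then $\Omega(T^{1/3}P_0^{-2/3})$. ∎

**Proof of Theorem 1, lower bound for $\mathrm{Gauss}(\mathcal C)$.** Take $\theta=1/T$. Let $(x,y)$ be a rare example or an example from a $(1,2)$-test. Let $y'$ be the other label in $\{1,2\}$, and put $t_0=s_y-s_{y'}$. Concavity of $\ln\operatorname{sig}$ gives
$$\sigma_y(Wx)\le\operatorname{sig}(t_0)\,e^{\langle g,W-W_0\rangle},\qquad g=\operatorname{sig}(-t_0)\,(e_y-e_{y'})\otimes x.$$
A Gaussian mixture therefore satisfies
$$\ell(f(x),y)-\ell(W_0x,y)\ge-\langle g,\bar W-W_0\rangle-\tfrac12\langle g,\Sigma g\rangle-O(1/T).\tag{3.2}$$

We now cancel the linear terms. The vectors $g$ of the two rare examples sum to $-\operatorname{sig}(L)\,a_{12}\otimes(x_++x_-)$. The context $x_++x_-\in X_{12}$ is a linear combination of $(1,2)$-tests with coefficients at most $P$ in size. The two examples of a test $x$ have vectors $g$ that are constant multiples of $a_{12}\otimes x$, of opposite signs. So we can add extra copies of test examples, of total weight at most $rP$, such that the weighted sum of $g$ over the rare and extra examples is zero.

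By (3.2), the rare and extra examples together have excess at least $-rP(\operatorname{Tr}\Sigma+1/T)$. Their excess is also at least $-rP$, because losses are nonnegative and those of $W_0$ are $O(L)$.

By Lemmas 6 and 7(a), the total excess is at least $\delta-rP(\delta+1/T)-O(1/T)$. For $r=L^{-c}$ with $c$ a large constant, this is at least $-O(1/T)$. Lemma 5 gives regret $\tilde\Omega(\sqrt T)$. ∎

**Regularized leaders.** For predictors of the form (2.1), we use a list of contexts $x$, each carrying a vector $\alpha(x)\in\mathcal Z$. For a map $z$ from contexts to logits, put $\Lambda(z)=\sum_x\langle\alpha(x),z(x)\rangle$. Define
$$z_{b,\Sigma}(x)=b(x)-M_\Sigma(x)\sigma(s).$$
This is the right side of (2.1) with the probabilities frozen at those of $W_0$.

**Lemma 8.** *Let $\mathcal F$ be $\mathrm{FTRL}(\mathcal C)$ with $\Sigma_V\notin\mathcal C$, or $\mathrm{Virt}$ with $K\ge3$. There is a list of $O(1)$ contexts, with $\|s\|=O(L)$, $\|u\|+\|v\|=O(1)$ and $\|\alpha\|\le P$, that has the following properties.*

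1. *The list and $\alpha$ are invariant under $v\mapsto-v$.*
2. *Each context has a nonempty set of live classes, on which $v$ takes a single value $v_{\rm live}$ and $\sigma_k(s)=\Omega(1)$. Every other class has $\sigma_k(s)=O(1/T)$ and $\alpha_k\le0$.*
3. *Some context has a class $k$ with $\alpha_k=-1$ and $|v_k-v_{\rm live}|=1$.*
4. *$\Lambda$ vanishes on linear maps. For a constant $c>0$, $\Lambda(z_{b,\Sigma})\ge c\operatorname{Tr}\Sigma$ for all $(b,\Sigma)$ allowed in $\mathcal F$.*

**Proof of the lower bounds in Theorem 2 and for $\mathrm{FTRL}(\mathcal C)$.** Draw $x$ uniformly from the list, and draw $y$ from $\sigma(s)-\kappa\alpha(x)$. By property 2, this is a probability vector when $0<\kappa\le1/P$.

Write $p(x)=\sigma(f(x))$ and $I=\sum_x\mathrm{KL}(\sigma(s)\,\|\,p(x))$. Since $\alpha\perp\mathbf 1$ and $\Lambda$ vanishes on $x\mapsto s$,
$$\Lambda(f)=\sum_x\sum_k\alpha_k(x)\ln\frac{p_k(x)}{\sigma_k(s)}.$$
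Hence the excess of $f$, multiplied by the length of the list, equals $I+\kappa\Lambda(f)$. We show that this is nonnegative.

By (2.1) and Pinsker's inequality, $\|f(x)-z_{b,\Sigma}(x)\|\le P\sqrt I\operatorname{Tr}\Sigma$. Property 4 then gives
$$\Lambda(f)\ge(c-P\sqrt I)\operatorname{Tr}\Sigma.$$
So there is a constant $c_1$ such that $\Lambda(f)\ge0$ whenever $I\le L^{-c_1}$.

Now suppose $I>L^{-c_1}$. A live class satisfies $\sigma_k(s)\ln(1/p_k)\le I+\ln K$, so $|\ln(p_k/\sigma_k(s))|=O(1+I)$. Any other class has $\alpha_k\le0$ and $\ln(p_k/\sigma_k(s))\le O(L)$. Thus $\Lambda(f)\ge-P(1+I)$. Taking $\kappa=L^{-c_2}$ with $c_2$ a large constant gives $I+\kappa\Lambda(f)\ge0$ here too.

Finally, let $\gamma=v_y-v_{\rm live}$. It is bounded and symmetric, and $\mathbb E\gamma^2=\Omega(\kappa)$ by property 3. Property 2 gives (3.1) with $\varepsilon=O(1/T)$. Lemma 5 yields regret $\tilde\Omega(\sqrt T)$. ∎

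## 4 Applications

### 4.1 Kronecker factors and per-class blocks

Let $\mathcal C_m$ be the set of covariances that are sums of at most $m$ Kronecker products $S\otimes C$. The class factors $S$ and feature factors $C$ are arbitrary square matrices.

**Corollary 9.** *The regret of $\mathrm{Gauss}(\mathcal C_m)$ and of $\mathrm{FTRL}(\mathcal C_m)$ is $\tilde\Theta(\sqrt T)$ if $m<(K-1)^2$, and $O(\ln^2T)$ if $m\ge(K-1)^2$.*

**Proof.** In a basis of $\mathcal Z$, a covariance has $(K-1)^2$ blocks of size $d\times d$. It lies in $\mathcal C_m$ exactly when these blocks span a space of dimension at most $m$. So $\mathcal C_m$ is a closed cone, and it contains every covariance when $m\ge(K-1)^2$. If $V$ has linearly independent rows $V_1,\dots,V_{K-1}$ in this basis, then the blocks $V_aV_b^\top$ of $\Sigma_V$ are linearly independent. Apply Theorem 1. ∎

For $K\ge3$ we have $K\le K(K-1)/2<(K-1)^2$. So each of the following forces regret $\tilde\Omega(\sqrt T)$:

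- One block per class, which uses $K$ terms.
- A damped Kronecker precision $S\otimes C+\lambda I$. Diagonalizing $S$ writes its inverse with $K$ terms.
- A covariance that is a sum of any number of Kronecker products with symmetric factors. Such a sum compresses to $K(K-1)/2$ terms.

The rank-one covariances generate all covariances. Theorem 1 therefore also shows that *every* closed convex cone other than the full one has regret $\tilde\Theta(\sqrt T)$.

### 4.2 Mean-field posteriors and dropout

For $K\ge3$, the family $\mathrm{Ind}$ contains all mixtures with independent rows or independent columns. This includes averaging over independent dropout of weights or features. It also contains all mixtures of perturbations of rank at most $(K-2)/2$ around a common center.

By Theorem 3, none of these can beat $T^{1/3}$, up to logarithmic factors, however they are trained. For independent rows, allowing non-Gaussian marginals improves the exponent from $1/2$ to exactly $1/3$.

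## 5 Conclusion and future work

From three classes on, FOLKLORE's regret bound survives neither a factorized covariance nor the removal of its linear term. Either change returns the regret to that of gradient descent, up to logarithmic factors.

These results restrict the form of the predictor. They are not lower bounds on running time. In particular, they do not exclude low-rank sketches, and the randomized learner of Appendix C still stores a full matrix. We leave open the optimal regret of virtual labels with arbitrary convex surrogates, and the analogue of Theorem 1 for deterministic learners.

## Appendix A. Preliminaries

**Truncated moments.** Let $Z$ be a sum of squares of linear forms in independent signs, or in centered jointly Gaussian variables. Minkowski's inequality gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By Paley–Zygmund, $\Pr(Z\ge\frac12\mathbb EZ)\ge\frac1{12}$. Hence
$$\mathbb E\min\{1,Z\}\ge\tfrac1{24}\min\{1,\mathbb EZ\}.\tag{A.1}$$

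**Curvature.** Let $\|x\|\le1$ and $\bar W,W\in\Pi\mathcal W$. Put $p=\sigma(\bar Wx)$ and $g=(p-e_y)\otimes x$. Let $H$ be the Hessian of the loss at $\bar W$, so that $\|U\|_H^2=\operatorname{Var}_p(Ux)$. With $\beta=1/(2+4B)$,
$$\ell(Wx,y)\ge\ell(\bar Wx,y)+\langle g,W-\bar W\rangle+\beta\|W-\bar W\|_H^2.\tag{A.2}$$
This is a variant of Lemma 1 of Agarwal et al. (2021). To prove it, put $h_k=\ln(\sigma_k(Wx)/p_k)\ge-4B$. The remainder after the linear term is $\mathbb E_p[e^h-1-h]\ge\beta\,\mathbb E_ph^2$. Finally, $h$ differs from $(W-\bar W)x$ by a constant vector.

**Newton steps.** Let $\bar W_1=0$, $A_0=\lambda I$ and $A_t=A_{t-1}+2R_t$ with $R_t\succeq0$. Let $\bar W_{t+1}$ be the projection of $\bar W_t-A_t^{-1}g_t$ onto $\Pi\mathcal W$ in the norm of $A_t$. As in Hazan et al. (2007), expanding $\|\bar W_t-A_t^{-1}g_t-W\|^2_{A_t}$ and telescoping gives, for every $W\in\Pi\mathcal W$,
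$$\sum_t\Big[\langle g_t,\bar W_t-W\rangle-\|\bar W_t-W\|_{R_t}^2\Big]\le\frac{\lambda KB^2}2+\frac12\sum_t\|g_t\|^2_{A_t^{-1}}.\tag{A.3}$$
Concavity of $\ln\det$ gives $\sum_t\operatorname{Tr}(A_t^{-1}R_t)\le\frac12\ln(\det A_T/\det A_0)$.

## Appendix B. Omitted proofs

**Proof of Lemma 4.** Clearly $N(V)=0$. If $N(Y)=0$, then $x\mapsto a_{ij}^\top Yx$ vanishes on $X_{ij}$, so it equals $c_{ij}(v_i-v_j)$ for a scalar $c_{ij}$. For distinct $i,j,k$,
$$c_{ij}(v_i-v_j)+c_{jk}(v_j-v_k)=c_{ik}(v_i-v_k)\qquad\text{for all }v\in\mathcal Z.$$
So all the $c_{ij}$ share one value $c$. The matrix $Y-cV\in\mathcal M$ then has equal rows and is zero.

Every covariance can be written as $\sum_m\Sigma_{Y_m}$, and then $Q(\Sigma)=\sum_mN(Y_m)^2$. This identifies the zeros of $Q$.

Item 1 is equivalence of norms on $\mathcal M/\mathbb RV$. For items 2 and 3, note that $N$ is positive on the compact set $\{\|Y\|=1,\ \operatorname{rank}Y\le K-2\}$, and $Q$ is positive on the compact set $\{\Sigma\in\mathcal C:\operatorname{Tr}\Sigma=1\}$. ∎

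**Proof of Lemma 5.** Draw the examples independently. Since $f_t$ is independent of the $t$-th example, the learner's expected total loss is at least that of $W_0$ minus $\varepsilon T$.

Let $S=\sum_t\gamma_t$, and let $w=\pm1$ be its sign. By (3.1), the expected total loss of $W_w$ is at most that of $W_0$, minus $\mathbb E|S|$, plus $\varepsilon T$. We have $\mathbb ES^2=rT$ and $\mathbb ES^4\le4(rT)^2$. Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\tfrac12\sqrt{rT}.\qquad∎$$

**Proof of Lemma 6.** On a test example of weight $\omega$, the loss of $W_0$ is $\ln(1/\omega)+O(1/T)$. If the mixture gives the label probability $p$, its weighted excess is $\omega\ln(\omega/p)-O(1/T)$. We have $\omega\ln(\omega/p)\ge\omega-p$, the linearization familiar from mixture likelihoods (Lindsay, 1983). The terms $\omega-p$ sum to $\delta$, which proves the first claim.

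Writing $c=\cosh\xi$, we have
$$\varphi'(\xi)=\frac{1+c-c^2}{2c^2(1+c)},\qquad\varphi(0)=\varphi(\pm\infty)=1.$$
So $\xi_*$ is the unique maximizer, $\varphi''(\xi_*)<0$, and $\varphi_*-\varphi(\xi)=\Omega(\min\{1,(\xi-\xi_*)^2\})$.

Discarding the other classes gives $\sigma_i(2z)+\sigma_j(z)\le\varphi(z_i-z_j)$. Hence the term of an $(i,j)$-test $x$ in $D(W)$ is $\Omega(\min\{1,(a_{ij}^\top(W-W_0)x)^2\})$. Each vector of $\mathcal B^\circ\cup\mathcal B_{ij}$ is a combination of $(i,j)$-tests with coefficients $O(L)$. This proves the second claim. ∎

**Proof of Lemma 7.** Let $W'$ be an independent copy of $W$. Lemma 6 and the triangle inequality give
$$\mathbb E\min\{1,N(W-W')^2\}\le P\delta.\tag{B.1}$$

(a) Here $\mathbb EN(W-W')^2=2Q(\Sigma)$. Apply (A.1) and Lemma 4(3).

(b) The matrices $Y_m=\Pi(\Delta_m-\Delta_m')$ are independent and symmetric. So $W-W'$ has the law of $\sum_m\epsilon_mY_m$, with independent signs $\epsilon_m$. Conditionally on the $Y_m$, Jensen's inequality and Lemma 4(2) give
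$$\mathbb E_\epsilon\min\Big\{1,\big\|\textstyle\sum_m\epsilon_mY_m\big\|^2\Big\}\le\min\Big\{1,\sum_m\|Y_m\|^2\Big\}=O\Big(\min\Big\{1,\sum_mN(Y_m)^2\Big\}\Big).$$
By (A.1), the right side is $O(\mathbb E_\epsilon\min\{1,N(\sum_m\epsilon_mY_m)^2\})$. With (B.1), this gives $\mathbb E\min\{1,\|W-W'\|^2\}\le P\delta$. Some value $W^*$ of $W'$ therefore satisfies
$$\mathbb E\min\{1,\|W-W^*\|^2\}+D(W^*)\le P\delta.$$

We may assume $\delta\le L^{-c}$ for a constant $c$ as large as we like, since otherwise the claim holds with $w=0$. Lemmas 6 and 4(1) then give a real $w$ with $\|W^*-W_w\|^2\le P\delta$. In particular, the logits of $W^*$ and $W_w$ differ by $o(1)$ on all tests.

Suppose $|w|>4$. At one of the tests $x_{12}\pm(0,0,Le_3)$, class 3 then leads classes 1 and 2 by at least $L-O(1)$. This forces $D(W^*)\ge\varphi_*-o(1)$, a contradiction. So $|w|\le4$, and the triangle inequality finishes the proof. ∎

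**Proof of Lemma 8.** Up to terms that are odd in $v$, write
$$b=b^\circ(s,u)+b^\bullet(v),\qquad M_\Sigma=M^\circ(s,u)+M^\bullet(v),$$
where $b^\bullet$ and $M^\bullet$ are homogeneous quadratics. Our list satisfies property 1 by construction, so the odd terms cancel. Thus $\Lambda(z_{b,\Sigma})=\Lambda^\circ+\Lambda^\bullet$, where
$$\Lambda^\circ=\sum_x\langle\alpha,b^\circ-M^\circ\sigma(s)\rangle,\qquad\Lambda^\bullet=\sum_x\langle\alpha,b^\bullet-M^\bullet\sigma(s)\rangle.$$
We build the list in three steps. The constant $A$ is fixed in the first.

*Step 1: contexts with one live class.* For $\mathrm{FTRL}(\mathcal C)$, take $(Le_1,0,\pm e_1)$ with $\alpha=a_{12}$, and $(Le_2,0,\pm e_1)$ with $\alpha=-a_{12}$. The terms in $b^\bullet$ cancel, so these contexts contribute at least $-O(\operatorname{Tr}\Sigma)$ to $\Lambda^\bullet$. By Lemma 4(3), adding $A\,Q(\Sigma)$ makes the contribution at least $\operatorname{Tr}\Sigma$ when $A$ is large.

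For $\mathrm{Virt}$, take $(Le_i,0,\pm(2e_j-e_k))$ with $\alpha=a_{ik}$, for every ordered triple of distinct classes. Here $b^\bullet=M^\bullet\tilde y$. The contribution to $\Lambda^\bullet$ is $\Gamma(\Sigma,\tilde y)\pm O(\operatorname{Tr}\Sigma/T)$, where
$$\Gamma(\Sigma,\tilde y)=2\sum_{i,j,k}a_{ik}^\top M^\bullet(2e_j-e_k)\,(\tilde y-e_i).$$
For $\Sigma=\Sigma_V$ we have $M^\bullet(v)=vv^\top$, and so
$$\Gamma(\Sigma_V,\tilde y)=2\sum_{i,j,k}(2\tilde y_j-\tilde y_k)=2(K-1)(K-2)>0.$$
Consider the compact set of pairs $(\Sigma,\tilde y)$ with $\operatorname{Tr}\Sigma=1$. By Lemma 4, $Q\ge0$ vanishes there only at points where $\Gamma>0$. Hence $\Gamma+AQ\ge2c\operatorname{Tr}\Sigma$ for some constants $A,c>0$. For large $T$ the error term is at most $c\operatorname{Tr}\Sigma$.

In both cases property 3 holds. It remains to supply the term $A\,Q(\Sigma)$ and to cancel the unwanted part of $\Lambda^\circ$.

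*Step 2: contexts with two live classes.* For $i<j$, put $s=L(e_i+e_j)+e_j$ and $s'=L(e_i+e_j)+e_i$. Then $\sigma(s')-\sigma(s)=c_La_{ij}$ with $c_L=\Theta(1)$ positive.

For each $(0,0,v)\in\mathcal B_{ij}$, add $(s,0,\pm v)$ with $\alpha=Aa_{ij}/(2c_L)$, and $(s',0,\pm v)$ with the opposite $\alpha$. These contribute exactly $A\,a_{ij}^\top M^\bullet(v)a_{ij}$ to $\Lambda^\bullet$. This supplies the terms of $A\,Q(\Sigma)$ indexed by the $\mathcal B_{ij}$.

*Step 3: contexts with all classes live.* Consider pairs $(b^\circ,M^\circ)$ of polynomials of degree at most two, where $b^\circ$ takes values in $\mathcal Z$ and $M^\circ$ is symmetric with $M^\circ\mathbf 1=0$. We claim that $b^\circ-M^\circ\sigma(s)\equiv0$ forces both to be zero.

Take a ray $t(s,u)$ on which $s$ has a unique largest coordinate $k$. Along it, the polynomial $b^\circ-M^\circ e_k$ tends to zero as $t\to\infty$, so it vanishes on the ray. Such rays fill an open set, so $b^\circ\equiv M^\circ e_k$ for every $k$. Averaging over $k$ gives $b^\circ=0$, and then $M^\circ=0$.

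These pairs form a finite-dimensional space. So evaluation of $b^\circ-M^\circ\sigma(s)$ is already injective on some fixed finite set of contexts $(s,u,0)$, independent of $T$. By duality, any linear functional of $(b^\circ,M^\circ)$ of norm at most $P$ is realized by vectors $\alpha$ of norm at most $P$ on this set. These contexts do not affect $\Lambda^\bullet$.

Steps 1 and 2 contribute a functional of norm $O(L^2)$ to $\Lambda^\circ$. We can therefore choose the new vectors $\alpha$ so that, in total,
$$\Lambda^\circ=A\sum_{i<j}\sum_{x\in\mathcal B^\circ}a_{ij}^\top M_\Sigma(x)a_{ij}.$$
This supplies the rest of $A\,Q(\Sigma)$. Since $\Lambda^\circ$ no longer depends on $b^\circ$, $\Lambda$ vanishes on linear maps. This proves property 4. Property 2 holds at each context by inspection. ∎

## Appendix C. Matching upper bounds

Let $n=\dim\mathcal M$. Both learners run the Newton steps of Appendix A. We write $p=\sigma(\bar W_tx_t)$, and $g_t$, $H_t$ for the gradient and Hessian at $\bar W_t$.

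**Proof of Theorem 1, first statement.** Take $R_t=\beta H_t$ and $\lambda=8n$. Before round $t$, draw $e$ uniformly from an orthonormal basis of $\mathcal M$, and put $U=\sqrt n\,A_{t-1}^{-1/2}e$. Then $\Sigma_U\in\mathcal C$ and $\mathbb E\,\Sigma_U=A_{t-1}^{-1}$. Predict with center $\bar W_t$ and covariance $\Sigma_U$, using either the Gaussian mixture or FOLKLORE's rule.

Let $v=Ux_t$. Its coordinates differ by at most $\sqrt2\|U\|\le\frac12$. Put $m=\mathbb E_pv$, $\nu=\operatorname{Var}_p(v)$ and $h=v_{y_t}-m=-\langle g_t,U\rangle$. We claim that both rules satisfy
$$\ell(f_t(x_t),y_t)\le\ell(\bar W_tx_t,y_t)-\tfrac12h^2+O(\nu).\tag{C.1}$$
This is the flattening mechanism of Kotłowski et al. (2010).

For the mixture, let $\zeta$ be standard normal, and put $\psi(t)=\ln\mathbb E_pe^{t(v-m)}\le\frac12t^2e^{|t|/2}\nu$. The predicted probability of $y_t$, divided by $p_{y_t}$, is
$$\mathbb E\,e^{\zeta h-\psi(\zeta)}=e^{h^2/2}\,\mathbb E\,e^{-\psi(\zeta+h)}\ge e^{h^2/2-O(\nu)}.$$
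The last step uses Jensen's inequality and $|h|\le\frac12$.

For FOLKLORE's rule, let $\hat m=\langle v,\sigma(f_t(x_t))\rangle$ and $\tau_k=\frac12(v_k-\hat m)^2\le\frac18$. Then $f_t(x_t)=\bar W_tx_t+\tau$ up to a constant vector. Put $\rho=|\hat m-m|\le\frac12$. We have $\mathbb E_p(e^\tau-1)\le\nu+\rho^2$, and
$$\rho\le\big|\mathbb E_p(v-m)(e^\tau-1)\big|\le\tfrac12(\nu+\rho^2).$$
So $\rho\le\nu$. The loss changes by $-\tau_{y_t}+\ln\mathbb E_pe^\tau\le-\frac12h^2+2\nu$, which proves (C.1).

Averaging over $U$ gives
$$\mathbb Eh^2=\|g_t\|^2_{A_{t-1}^{-1}}\ge\|g_t\|^2_{A_t^{-1}},\qquad\mathbb E\nu=\operatorname{Tr}(A_{t-1}^{-1}H_t)\le2\operatorname{Tr}(A_t^{-1}H_t).$$
Add (A.2), (A.3) and (C.1). The gradient terms cancel, and the expected regret is at most
$$4nKB^2+O\big(n\beta^{-1}\ln(1+T)\big)=O(\ln^2T).\qquad∎$$

**Proof of Theorem 3, upper bound.** Put $\theta=T^{-1/3}$ and $\eta=\beta\theta$. Take $R_t=\eta g_tg_t^\top$ and $\lambda=1$. Let
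$$\mu=7K\theta\big(e^{16\eta B^2}-1\big)=O(B\theta^2).$$
Predict with the mixture in which each row of $\bar W_t$ independently receives $\mathcal N(0,4B^2I)$ noise with probability $\mu$.

The logits $\bar W_tx_t$ differ by at most $2B\|x_t\|$. If only row $y$ is perturbed, then with probability at least $1/7$ class $y$ has the largest logit. The mixture therefore gives class $y$ probability at least
$$(1-\mu)^K\big(p_y+\mu/(7K)\big).$$

Fix $W\in\Pi\mathcal W$ and let $\rho_t=\langle g_t,\bar W_t-W\rangle$, so that $|\rho_t|\le4B$. There are two cases.

- If $p_{y_t}\ge\theta$, then $\beta\|W-\bar W_t\|^2_{H_t}\ge\beta p_{y_t}\rho_t^2\ge\eta\rho_t^2$.
- If $p_{y_t}<\theta$, then the added probability lowers the loss by at least $\ln(1+\mu/(7K\theta))=16\eta B^2\ge\eta\rho_t^2$.

In either case, (A.2) bounds the regret of the round by $\rho_t-\eta\rho_t^2+2K\mu$. By (A.3), the total is
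$$O\big(B^2+\eta^{-1}\ln T+\mu T\big)=\tilde O(T^{1/3}).\qquad∎$$
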